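# Sharp Rates for Underestimation in Q-Learning with Many Tied Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign-separated analysis of Lee (2026a) bounds the negative part of the Q-learning error at the spectral rate of the best fixed optimal policy. We determine how far this rate can be improved, for a constant step size $\alpha$ and i.i.d. samples, when there are many tied actions and the horizon is long. The answer is an explicit factor $G_m$ that depends only on $\alpha$ and the number $m$ of optimal actions per state. For fixed $\alpha$, it has order $\exp(\sqrt{2L\log m})/\sqrt{\log m}$, where $L=-\log(1-\alpha)$.

Let $\gamma$ be the discount factor, and let $m\to\infty$ with $\alpha$ bounded away from one and $(1-\gamma)G_m\to0$. Under uniform sampling, we prove a finite-time bound whose exponent is $(1-o(1))G_m$ times the certified one. If, in addition, the temporal-difference error vanishes at $Q^*$, as in deterministic MDPs, then almost every run started below $Q^*$ has exponent $(1+o(1))G_m$ times the certified one. These limits are uniform over all finite state spaces and transition kernels. For fixed $\alpha$ and a fixed ratio $\kappa$ of the largest to the smallest sampling probability, the largest possible improvement with $m$ actions is asymptotically $\kappa G_m$.

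## 1 Introduction

Q-learning (Watkins and Dayan 1992) builds its targets by maximizing over estimated action values, so it treats errors of the two signs differently. Using the switching-system framework of Lee (2026b), Lee (2026a) bounded the positive part of the error at a joint spectral radius $\rho_+$. The negative part was bounded at a rate $\rho_-^\star\le\rho_+$, the smallest spectral radius among optimal-policy modes. A fixed optimal policy also supplies the lower comparison in Li et al. (2024), Peng (2026) and Wang (2026). Ties between optimal actions are known to change the stationary bias (Zhang et al. 2024; Zhang and Xie 2026). We study their effect on the exponent at which underestimation disappears.

Consider one state with $m$ actions, zero rewards, uniform sampling, and all initial values equal to $-1$. Here $\rho_-^\star=\rho_+$, and the expected update contracts at exactly this rate. The sampled algorithm behaves differently. At any moment, some action has just received a burst of updates. Its value is closer to zero than the others, and the maximum passes this advantage on.

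We show that, for large $m$ and $\gamma$ close to one, this effect multiplies the exponent by an explicit factor $G_m$. For fixed $\alpha$,

$$
G_m\sim\frac{\mathrm e}{\alpha}\sqrt{\frac{(1-\alpha)L}{2\log m}}\;\exp\Bigl(\sqrt{2L\log m}\Bigr),\qquad L=\log\frac1{1-\alpha}. \tag{1}
$$

The same factor governs general MDPs. Theorem 3 gives the improved upper bound on the error, and Theorem 4 gives a lower bound. Their exponents match asymptotically under uniform sampling, whatever the number of states (Corollary 5). Thus the two signs can decay at very different speeds even when their spectral certificates coincide. Example 6 shows that the lower bound is also asymptotically attained under nonuniform sampling.

For the upper bound, we replace the fixed policy by a rule that selects the optimal action with the freshest information. We analyze it with a backward particle, a representation used for fixed policies by Peng (2026). Freshness is described by the stationary variable of an additive-increase multiplicative-decrease process (Dumas, Guillemin and Robert 2002; Bertoin, Biane and Yor 2004).

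The formula defining $G_m$ has the form of a branching random walk speed (Kingman 1975; Biggins 1976). That theory does not apply directly, because Q-learning averages past targets and cycles allow one burst to be reused. Our lower bound controls this reuse by a reset process. It then removes the dependence on the number of states by a counting argument of the kind used for greedy lattice animals (Cox et al. 1993).

## 2 Preliminaries

### 2.1 Notation

Inequalities between vectors, the parts $x^\pm=\max\{\pm x,0\}$, and powers $\gamma^x$ are taken coordinate by coordinate. The all-ones vector is $\mathbf 1$, and $\rho(\cdot)$ is the spectral radius. For a step size $\alpha\in(0,1)$, put $q=1-\alpha$ and $L=\log(1/q)\ge\alpha$.

### 2.2 Markov Decision Processes

The MDP has finite state and action sets $\mathcal S,\mathcal A$, kernel $P$, rewards $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. There are $n=|\mathcal S||\mathcal A|$ pairs $i=(s,a)$. Write $Q^*,V^*$ for the optimal value functions and $A^*(s,a)=V^*(s)-Q^*(s,a)$. The optimal actions at $s$ form the set $\Phi^*(s)=\{a:A^*(s,a)=0\}$. Define

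$$
\Delta=\max_{P(s'|s,a)>0}\bigl|r(s,a,s')+\gamma V^*(s')-Q^*(s,a)\bigr|.
$$

Deterministic MDPs and MDPs with zero rewards have $\Delta=0$.

### 2.3 Q-Learning

The table $Q_0$ is deterministic. At each step, independently of the past, we draw $i_k=(s_k,a_k)$ from a fully supported distribution $d$ and then draw $s_k'\sim P(\cdot|i_k)$. The extreme values of $d$ are $d_{\min}$ and $d_{\max}$. Only the sampled entry changes:

$$
Q_{k+1}(i_k)=qQ_k(i_k)+\alpha\Bigl(r(s_k,a_k,s_k')+\gamma\max_aQ_k(s_k',a)\Bigr).
$$

The error $e_k=Q_k-Q^*$ therefore satisfies

$$
e_{k+1}(i_k)=qe_k(i_k)+\alpha\xi_k+\alpha\gamma\max_a\{e_k(s_k',a)-A^*(s_k',a)\}, \tag{2}
$$

where $\xi_k=r(s_k,a_k,s_k')+\gamma V^*(s_k')-Q^*(i_k)$ has mean zero given $i_k$, and $|\xi_k|\le\Delta$.

For a deterministic policy $\pi$, let $P^\pi$ be its transition matrix on pairs, and put $\mathbf A_\pi=I-\alpha\,\mathrm{diag}(d)(I-\gamma P^\pi)$. The certificates of Lee (2026a) are $\rho_-^\star$, the minimum of $\rho(\mathbf A_\pi)$ over optimal $\pi$, and $\rho_+$, the joint spectral radius of all the $\mathbf A_\pi$. These matrices are nonnegative with row sums $1-\alpha(1-\gamma)d(i)$, so

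$$
\alpha(1-\gamma)d_{\min}\le1-\rho_+\le1-\rho_-^\star\le\alpha(1-\gamma)d_{\max}. \tag{3}
$$

### 2.4 Definitions

Let $X=\sum_{j\ge0}q^jE_j$, where the $E_j$ are independent unit exponentials. Then $\mathbb EX=1/\alpha$ and

$$
\mathbb E\,\mathrm e^{-\sigma X}=\mathrm e^{-\psi(\sigma)},\qquad \psi(\sigma):=\sum_{j\ge0}\log(1+\sigma q^j).
$$

For $m\ge2$, define

$$
G_m:=\inf_{\sigma:\,\psi(\sigma)>\log m}\frac{\sigma}{\alpha(\psi(\sigma)-\log m)},\qquad
\beta:=\sqrt{\alpha\log m},\qquad
\bar G_m:=\frac{\mathrm e^{\beta+\beta^2}-1}{\beta}.
$$

Also put $\phi(y)=\log(1+y)-y/(1+y)$.

**Lemma 1.**

1. *For all $m\ge2$ and $\alpha\in(0,1)$, we have $1\le G_m\le\bar G_m$. If $\beta\le1/10$, then $\bar G_m\le1+3\beta$.*
2. *For fixed $\alpha$, relation (1) holds as $m\to\infty$.*
3. *If $\alpha\to0$ and $\beta\to\beta_0\in(0,\infty)$, then $G_m\to\sigma/\log(1+\sigma)$, where $\int_0^\sigma\phi(y)\,dy/y=\beta_0^2$.*

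*Proof.* See Appendix A. ∎

## 3 Sharp Analysis of the Negative Component

### 3.1 Summary of the Comparison Systems

Let the samples arrive at the points of an independent Poisson process of rate $1/d_0$, where $d_0$ will be $d_{\min}$ or $d_{\max}$. The *data* of a pair are its update times and the corresponding next states. Pair $i$ is updated at rate $d(i)/d_0$. Data are independent across pairs and across disjoint time intervals. A subscript $k$ counts samples, and a subscript $t$ denotes continuous time.

**Lower comparison.** Divide time into blocks of length $\tau$. The *age* $X_t(i)$ is set to zero at the start of each block, grows at unit speed, and is multiplied by $q$ at each update of $i$. At step $k$, let $\pi_k(s)$ minimize the pre-update age over $\Phi^*(s)$, with a fixed tie-breaking rule. Define

$$
\ell_{k+1}(i_k)=q\ell_k(i_k)+\alpha\xi_k+\alpha\gamma\,\ell_k(s_k',\pi_k(s_k')),\qquad \ell_0=-\|e_0^-\|_\infty\mathbf 1. \tag{4}
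$$

**Upper comparison.** Given $c>0$, let $\mathcal B(s)=\{a:A^*(s,a)<c\}$. Define the *depth*, which measures the effective number of Bellman backups, by

$$
z_{k+1}(i_k)=qz_k(i_k)+\alpha\Bigl(1+\max_{a\in\mathcal B(s_k')}z_k(s_k',a)\Bigr),\qquad z_0=0. \tag{5}
$$

In both systems, unsampled entries stay fixed.

**Lemma 2.** *For any choice of $\pi_k(s)\in\Phi^*(s)$, we have $\ell_k\le e_k$. If $e_0\le-c\mathbf 1$, then also*

$$
e_k\le-c\gamma^{z_k}+\frac{\Delta}{1-\gamma}\mathbf 1.
$$

*Proof.* The first claim follows by induction from (2). For the second, put $B=\Delta/(1-\gamma)$, assume the claim at step $k$, and let $Z\ge0$ be the maximum in (5). For $a\in\mathcal B(s_k')$, the term in braces in (2) is at most $B-c\gamma^Z$. For other $a$, it is at most $B-c\le B-c\gamma^Z$. By convexity of $z\mapsto\gamma^z$,

$$
e_{k+1}(i_k)\le B-c\bigl(q\gamma^{z_k(i_k)}+\alpha\gamma^{1+Z}\bigr)\le B-c\gamma^{z_{k+1}(i_k)}.\qquad∎
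$$

### 3.2 Finite-Time Rates

Fix $\varepsilon,\bar\alpha\in(0,1)$. In the next three statements, $M$ is a sufficiently large constant that depends only on $\varepsilon$ and $\bar\alpha$.

**Theorem 3 (improved certificate).** *Suppose that every state has at least $m\ge M$ optimal actions, that $\alpha\le\bar\alpha$, and that $(1-\gamma)G_m\le1/M$. Then, for all $Q_0$ and $k\ge0$,*

$$
\mathbb E\|e_k^-\|_\infty\le4n\exp\bigl(-(1-\varepsilon)G_m\,\alpha(1-\gamma)d_{\min}k\bigr)\|e_0^-\|_\infty+\Delta\sqrt{\frac{2\alpha\log(2n)}{1-\gamma}}. \tag{6}
$$

*Proof.* See Appendix B. ∎

The converse holds for every discount factor.

**Theorem 4 (lower bound).** *Suppose that $e_0\le-c\mathbf 1$ and $|\mathcal B(s)|\le m$ for all $s$, where $c>0$ and $m\ge2$. Take either*

1. *$G=\bar G_m$, with no further assumption; or*
2. *$G=(1+\varepsilon)G_m$, provided that $m\ge M$ and $\alpha\le\bar\alpha$.*

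*Then, for each $k\ge0$ and $u\ge0$, with probability at least $1-2\mathrm e^{-u/2}$,*

$$
\|e_k^-\|_\infty\ge c\,\gamma^{\,G(\alpha d_{\max}k+1)+u}-\frac{\Delta}{1-\gamma}. \tag{7}
$$

*Proof.* See Appendix C. ∎

Call $\lambda$ an *admissible exponent* for an MDP and sampling law if there are constants $K_1,K_2$ such that

$$
\mathbb E\|e_k^-\|_\infty\le K_1\mathrm e^{-\lambda k}\|e_0\|_\infty+K_2\qquad\text{for all }k\text{ and }Q_0.
$$

The floor $K_2$ must be independent of $Q_0$, since otherwise boundedness of the iterates would make every exponent admissible. Apply Theorem 4 with $m=|\mathcal A|\ge2$, $u=4$ and $e_0=-c\mathbf 1$. Letting $c\to\infty$ and then $k\to\infty$ shows that every admissible exponent satisfies

$$
\lambda\le G\alpha d_{\max}\log\frac1\gamma\le\frac G\gamma\cdot\frac{d_{\max}}{d_{\min}}\,(1-\rho_-^\star). \tag{8}
$$

This holds for every value of $\Delta$. When $\Delta=0$, the two theorems also identify the rate of individual trajectories.

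**Corollary 5 (realized rate).** *Suppose that sampling is uniform, $\Delta=0$, and every state has exactly $m\ge M$ optimal actions. Let $\alpha\le\bar\alpha$ and $(1-\gamma)G_m\le1/M$. If all entries of $e_0$ are negative, then almost surely every limit point of*

$$
\frac{-\log\|e_k^-\|_\infty}{k\,(1-\rho_-^\star)}
$$

*lies in $[(1-\varepsilon)G_m,(1+\varepsilon)G_m]$.*

*Proof.* All terms in (3) are equal. The lower endpoint follows from (6), Markov's inequality and the Borel–Cantelli lemma. For the upper endpoint, choose $c$ so small that $e_0\le-c\mathbf 1$ and $\mathcal B(s)=\Phi^*(s)$. Apply (7) with $\varepsilon/2$ and $u=4\log k$, and use Borel–Cantelli again. Finally, $\log(1/\gamma)\le(1-\gamma)/\gamma$ and $\gamma\ge1-1/M$. ∎

Overestimation has no such acceleration in the mean. Under uniform sampling, if $e_0\ge c\mathbf 1$, then (2) gives $\mathbb Ee_k\ge\mathbf A_\pi^ke_0\ge c\rho_+^k\mathbf 1$ for any optimal $\pi$. The asymmetry is therefore unbounded, although $\rho_-^\star=\rho_+$.

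It grows slowly, however. For fixed $\alpha$, (1) shows that a large gain $G$ requires $m=\exp((1+o(1))\log^2G/(2L))$ tied actions. If $\alpha\log|\mathcal A|$ is small and sampling is uniform, then (8) limits the improvement to a factor $(1+O(\sqrt{\alpha\log|\mathcal A|}))/\gamma$.

Some restriction on $\gamma$ is necessary in Theorem 3. If $\Delta=0$ and $e_0<0$, each update retains at least a fraction $q$ of the updated error. The exponent then cannot exceed $Ld_{\min}$.

## 4 Examples

The ratio $d_{\max}/d_{\min}$ in (8) is also sharp. With many ties, the maximum can select favorable transitions as well as favorable update times.

**Example 6.** Fix $\alpha,\zeta,\varepsilon\in(0,1)$ and $\kappa\ge1$. Take two states, $m$ actions and zero rewards. Every action leads to state 1 with probability $\zeta$ and to state 2 otherwise. Let $d(1,a)=\kappa d_{\min}$ and $d(2,a)=d_{\min}$ for all $a$.

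Let $f$ equal $\gamma(1-\zeta)/(1-\gamma\zeta)$ on the pairs of state 1, and one on those of state 2. Every $\mathbf A_\pi$ leaves the former entries of $f$ unchanged and reduces the latter by $\alpha d_{\min}(1-\gamma)/(1-\gamma\zeta)$. Hence

$$
1-\rho_-^\star\le\frac{\alpha(1-\gamma)d_{\min}}{1-\zeta}.
$$

Appendix B.3 shows that (6) holds here with $d_{\max}$ in place of $d_{\min}$, once $m$ is large and $(1-\gamma)G_m$ is small. The thresholds depend on the fixed parameters. Thus

$$
(1-\varepsilon)(1-\zeta)\,\kappa G_m\,(1-\rho_-^\star)
$$

is admissible. Since $\varepsilon$ and $\zeta$ are arbitrary, this matches (8) asymptotically.

## 5 Conclusion

With many tied actions and a sufficiently long horizon, the fixed-policy certificate for underestimation can be improved by the factor $G_m$. Under uniform sampling, no MDP with $m$ actions allows an asymptotically larger factor. The rule that attains it looks only at update times. The exact rate for a small number of ties, the regime in which $(1-\gamma)G_m$ is not small, and Markovian sampling are not settled here.

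## Appendix A: Estimates for the Gain

Put

$$
p_j(\sigma)=\frac{\sigma q^j}{1+\sigma q^j},\qquad \mu(\sigma)=\sigma\psi'(\sigma)=\sum_jp_j(\sigma),\qquad I(\sigma)=\psi(\sigma)-\mu(\sigma)=\sum_j\phi(\sigma q^j).
$$

Both $\mu$ and $I$ increase from $0$ to $\infty$, and $\sigma I'(\sigma)=\sum_jp_j(\sigma)^2$. The derivative of $(\psi(\sigma)-\log m)/\sigma$ has the sign of $\log m-I(\sigma)$. So the infimum defining $G_m$ is attained at the solution $\sigma_m$ of $I(\sigma_m)=\log m$. With $\mu_m=\mu(\sigma_m)$,

$$
\psi(\sigma_m)=\log m+\mu_m,\qquad v_m:=\alpha G_m=\sigma_m/\mu_m. \tag{9}
$$

Comparing decreasing sums with integrals gives

$$
\frac{\log(1+\sigma)}L\le\mu(\sigma)\le2+\frac{\log(1+q\sigma)}L,\qquad \sum_jp_j(\sigma)^2\ge\frac{\phi(\sigma)}L. \tag{10}
$$

### A.1 Proof of Lemma 1

For part 1, concavity gives $q^j\log(1+\sigma)\le\log(1+\sigma q^j)\le\sigma q^j$. Hence $\log(1+\sigma)\le\alpha\psi(\sigma)\le\sigma$. The right inequality gives $G_m\ge1$. The left one, at $\sigma=\mathrm e^{\beta+\beta^2}-1$, gives $G_m\le\bar G_m$. Also $\bar G_m\le(1+\beta)\mathrm e^{\beta+\beta^2}\le1+3\beta$ for $\beta\le1/10$.

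For part 2, put $u=\log\sigma$. As $u\to\infty$ with $\alpha$ fixed,

$$
\psi(\sigma)=\sum_j(u-jL)^++O(1)=\frac{u^2}{2L}+\frac u2+O(1),\qquad \mu(\sigma)=\frac uL+O(1).
$$

Thus $\log\sigma_m=\sqrt{2L\log m}+1-L/2+o(1)$. Substitution in (9) gives (1).

For part 3, integral comparison shows that $LI(\sigma)\to\int_0^\sigma\phi(y)\,dy/y$ and $L\mu(\sigma)\to\log(1+\sigma)$ locally uniformly. Since $L/\alpha\to1$, the claim follows from (9). ∎

### A.2 Uniform estimates

From now on, $\delta=\varepsilon/10$. The *main regime* is $\alpha\le\bar\alpha$ and $\beta\ge\delta$. Constants $C$, and the threshold in "for large $m$", depend only on $\delta$ and $\bar\alpha$.

**Lemma 7.** *In the main regime, $\mu_m\to\infty$ uniformly as $m\to\infty$. For large $m$,*

$$
1/\alpha\le C\mu_m,\qquad G_m\le C\mathrm e^{C\mu_m},\qquad m\,\mathbb P\Bigl(X\le\frac{1+2\delta}{v_m}\Bigr)\ge\mathrm e^{\mu_m/C}.
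$$

*Proof.* The inequality $\log(1+y)\le(1+\log(1+y))\,y/(1+y)$ and (10) give $\log m\le\psi(\sigma_m)\le(1+L\mu_m)\mu_m$. Since $L$ is bounded, $\mu_m\to\infty$.

From $\phi(y)\le y^2/2$ we get $\log m\le\sigma_m^2/(2\alpha)$, so $\sigma_m\ge\delta$. Using $L\le C\alpha$ in (10) gives $1/\alpha\le C\mu_m$. Also $\sigma_m\le\mathrm e^{L\mu_m}$, which bounds $G_m$ through (9).

The ratio $\phi(\sigma)/\log(1+\sigma)$ is bounded away from zero on $[\delta,\infty)$. Hence (10) gives $\sum_jp_j(\sigma_m)^2\ge\mu_m/C$ for large $m$. Let $\sigma'=\sigma_m/(1+\delta)$. On $[\sigma',\sigma_m]$ we have $p_j(\sigma)\ge p_j(\sigma_m)/(1+\delta)$. Integrating $I'$ over this interval yields

$$
I(\sigma')\le\log m-\mu_m/C.
$$

Tilt the law by the density $\mathrm e^{-\sigma'X+\psi(\sigma')}$. Then $\sigma'X$ is a sum of independent exponentials with means $p_j(\sigma')$. Its mean is $\mu(\sigma')\le\mu_m$, and its variance is at most $\mu_m$. So the event $|\sigma'X-\mu(\sigma')|\le2\sqrt{\mu_m}$ has tilted probability at least $3/4$.

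For large $m$, this event implies $X\le(1+2\delta)/v_m$. Its original probability is at least $\frac34\exp(-I(\sigma')-2\sqrt{\mu_m})$, which proves the last claim. ∎

We also use the fact that $k$ is a median of the Poisson law with integer mean $k$ (Choi 1994). If $N(t)$ counts all samples up to time $t$, then

$$
\mathbb P(N(kd_0)\le k)\ge\tfrac12,\qquad \mathbb P(N(kd_0)\ge k)\ge\tfrac12. \tag{11}
$$

Both events are independent of the sample sequence.

## Appendix B: The Improved Certificate

### B.1 Comparison lemmas

Let $B_k$ be the nonnegative substochastic matrix of the linear part of (4). Write

$$
\ell_k=-\|e_0^-\|_\infty h_k+b_k,\qquad h_k=B_{k-1}\cdots B_0\mathbf 1.
$$

The norm $\|h_k\|_\infty$ is nonincreasing in $k$.

**Lemma 8.** *Suppose that the policies $\pi_k$ depend only on arrival times and sampled pairs. Conditionally on all of these, the expectation of $\|b_k\|_\infty$ is at most $\Delta\sqrt{2\alpha\log(2n)/(1-\gamma)}$.*

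*Proof.* We have $b_k(i)=\sum_{l<k}\omega_l\xi_l$, where $\omega_l=\alpha(B_{k-1}\cdots B_{l+1})(i,i_l)\in[0,\alpha]$. If every $\xi_l$ is replaced by one, the recursion for $b$ stays below $1/(1-\gamma)$. Hence $\sum_l\omega_l\le1/(1-\gamma)$ and $\sum_l\omega_l^2\le\alpha/(1-\gamma)$.

Under the conditioning, $\omega_l$ depends only on $s'_{l+1},\dots,s'_{k-1}$. The terms $\omega_l\xi_l$, read in reverse order, are therefore martingale differences. Hoeffding's lemma bounds the conditional expectation of $\mathrm e^{\pm\lambda b_k(i)}$ by $\exp(\lambda^2\Delta^2\alpha/(2(1-\gamma)))$. Sum over pairs and signs, apply Jensen's inequality, and optimize $\lambda$. ∎

Now take $d_0=d_{\min}$ and $\tau=1/(\delta\alpha)$, and use the minimum-age rule. Every update rate is at least one, so every age is stochastically dominated by $X$.

**Lemma 9.** *In the main regime, let $m$ be large and $(1-\gamma)G_m\le\delta^3/2$. Suppose that every state has at least $m$ optimal actions. Then the product $H$ of the matrices $B_k$ over one block satisfies*

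$$
\mathbb EH\mathbf 1\le\mathrm e^{-\lambda\tau}\mathbf 1,\qquad \lambda=(1-7\delta)(1-\gamma)v_m.
$$

*Proof.* Start a particle at pair $i$ at time $\tau$ and move it backward to time zero. When it meets an update $k$ of its current pair, it tosses an independent coin. With probability $\alpha$, it jumps to $(s_k',\pi_k(s_k'))$. If $J$ counts the jumps, expanding the matrix product gives

$$
(H\mathbf 1)(i)=\mathbb E[\gamma^J\mid\text{data}].
$$

Suppose that the particle enters pair $j$ at time $t$. Given the data and its history, the mean time until its next jump or time zero is

$$
\int_0^tq^{\#\{\text{updates of }j\text{ in }(u,t)\}}\,du=X_{t-}(j). \tag{12}
$$

Put $x=(1+3\delta)/v_m$ and $J_0=\lceil\tau/(\delta x)\rceil\le2G_m/\delta^2$. Call a state *bad* if all its optimal actions have age greater than $x$ at some time in the block. Consider a grid of spacing $\delta/v_m$, which has at most $2G_m/\delta^2$ points. Ages increase at most at unit speed. So, in a bad state, all these ages exceed $(1+2\delta)/v_m$ at some grid point. By Lemma 7, a given state is bad with probability at most

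$$
p_{\rm bad}=\frac{2G_m}{\delta^2}\exp\bigl(-\mathrm e^{\mu_m/C}\bigr),
$$

and $J_0p_{\rm bad}\le\delta$ for large $m$.

Until the particle first reaches a state, its history depends only on the coins and the data of previously visited states. Each newly visited state is therefore bad with conditional probability at most $p_{\rm bad}$. Let $\bar J=\min\{J,J_0\}$. With probability at least $1-\delta-\mathbb E\bar J/J_0$, we have $J<J_0$ and the particle visits no bad state.

On this event, $\tau$ is the initial holding time plus the holding times after those of the first $J_0$ jumps that land in states that are not bad. By (12),

$$
\tau\bigl(1-\delta-\mathbb E\bar J/J_0\bigr)\le1/\alpha+x\,\mathbb E\bar J. \tag{13}
$$

Hence $\mathbb E\bar J\ge(1-2\delta)\tau/((1+\delta)x)$. Since $\gamma^{J_0}\ge1-(1-\gamma)J_0\ge1-\delta$,

$$
1-\mathbb E\gamma^J\ge(1-\gamma)\gamma^{J_0}\,\mathbb E\bar J\ge\lambda\tau.\qquad∎
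$$

### B.2 Proof of Theorem 3

If $\beta<\delta$, then $G_m\le1+3\delta$. Use a fixed optimal policy in (4), so that $\mathbb Eh_k=\mathbf A_\pi^k\mathbf 1\le\mathrm e^{-\alpha(1-\gamma)d_{\min}k}\mathbf 1$. Lemmas 2 and 8 then give (6).

In the main regime, Lemma 9 and independence of the blocks give

$$
\mathbb E\|h_t\|_\infty\le n\,\mathrm e^{-\lambda\tau\lfloor t/\tau\rfloor}\le2n\,\mathrm e^{-\lambda t},
$$

because $\lambda\tau\le\delta^2/2$. Take $t=kd_{\min}$ and condition on $N(t)\le k$. This does not change the law of $e_k$, and it ensures $\|h_k\|_\infty\le\|h_t\|_\infty$. By (11), the conditional mean of $\|h_k\|_\infty$ is at most $4n\mathrm e^{-\lambda t}$. Lemmas 2 and 8 finish the proof. ∎

### B.3 Proof for Example 6

Here $b_k=0$, so the selection rule may also depend on observed transitions. Constants may now depend on $\alpha,\zeta,\kappa$. Take $d_0=d_{\max}$, $\tau=\kappa/(\delta\alpha)$, $x=(1+3\delta)/v_m$ and $J_0=\lceil\tau/(\delta x)\rceil$. Fix $K$ with $\kappa q^K\le\delta$.

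Call an action *eligible* if both of the following hold:

- none of its last $K$ updates in the block led to state 2;
- its age is at most $x$ in state 1, or at most $\kappa x$ in state 2.

Select an eligible action whenever there is one. Independently of the others, each action is eligible throughout a given grid interval with probability at least

$$
\zeta^K\,\mathrm e^{-\delta/v_m}\,\mathbb P\bigl(X\le(1+2\delta)/v_m\bigr).
$$

The middle factor accounts for receiving no update during the interval. By Lemma 7, for large $m$, both states have an eligible action throughout the block with probability at least $1-\delta$.

Condition on such data. After any jump, the probability that the next jump occurs and lands in state 2 is at most $q^K$. So (13) becomes

$$
\tau\bigl(1-\delta-\mathbb E\bar J/J_0\bigr)\le\kappa/\alpha+x\,\mathbb E\bar J+\kappa x\bigl(1+q^K\mathbb E\bar J\bigr).
$$

Since $\kappa x\le2\delta\tau$, this gives $\mathbb E\bar J\ge(1-4\delta)\tau/((1+2\delta)x)$. If $(1-\gamma)G_m\le\delta^3/(2\kappa)$, the conclusion of Lemma 9 follows with $\lambda=(1-10\delta)(1-\gamma)v_m$. Now repeat Appendix B.2 with $t=kd_{\max}$. ∎

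## Appendix C: The Lower Bound

In C.1 and C.2 we work in the main regime, with $d_0=d_{\max}$. Every update rate is then at most one. Set

$$
\tau=\frac1{\delta\alpha},\quad \eta=\frac1\tau,\quad w=(1+4\delta)v_m,\quad v=(1+2\eta)w,\quad \theta_1=\frac{\mu_m}{1+4\delta},\quad \theta=\frac{\theta_1}{1+\delta}.
$$

Then $\theta_1w=\sigma_m$, and $\tau\le C\mu_m$ by Lemma 7.

### C.1 The reset process

In the block $[0,\tau]$, give each pair a process $Y_t$ that starts at $v/\alpha\ge1$ and grows at speed $v$. At an update of the pair:

- if $qY\ge1$, replace $Y$ by $qY$ and set $g=0$;
- otherwise, *reset* $Y$ to $1+\delta$ and set $g=1+\delta-qY$.

In both cases the new value is $qY+g$, and $Y\ge1$ at all times. Let $R_t$ be the sum of the gains $g$ up to time $t$, and put $\Gamma_t=R_t-(Y_t-1)$. Let $N_i$ count the updates of pair $i$ in the block.

**Lemma 10.** *For large $m$,*

$$
W:=\max_i\,\sup_{t\le\tau}\,\mathbb E\bigl[\mathrm e^{\theta\Gamma_t(i)}(1+\eta)^{N_i}\bigr]\le\frac{\eta}{2m}.
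$$

*Proof.* **Step 1: the process without resets.** Let $y_t$ grow at speed $v$ and be multiplied by $q$ at rate $1+\eta$. A subscript on $\mathbb E$ denotes its initial value. Its stationary law is that of $vX/(1+\eta)$, with mean at most $v/\alpha$. Since $\mathrm e^{-\lambda y_t}$ is convex and decreasing in $y_0$, Jensen's inequality gives

$$
\mathbb E_{v/\alpha}\,\mathrm e^{-\lambda y_t}\le\mathrm e^{-\psi(\lambda w)}\qquad(\lambda>0). \tag{14}
$$

Splitting according to the number $j$ of updates and integrating over the $j+1$ intervening intervals gives

$$
\int_0^\infty\mathrm e^{-\eta t}\,\mathbb E_{1+\delta}\,\mathrm e^{-\lambda y_t}\,dt=\sum_{j\ge0}\nu_j\,\frac{\mathrm e^{-\lambda q^j(1+\delta)}}{\prod_{l=0}^j(1+\lambda wq^l)}, \tag{15}
$$

where $\nu_j=(1+\eta)^j/(1+2\eta)^{j+1}$ and $\sum_j\nu_j=\tau$.

For large $m$, (10) gives $\alpha\theta_1(1+\delta)\le\alpha(\mu_m-2)\le\log(1+q\sigma_m)$. By concavity, $\log(1+\lambda wq^l)\ge\alpha\lambda(1+\delta)q^{l-1}$ whenever $0<\lambda\le\theta_1$ and $l\ge1$. Therefore

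$$
\prod_{l=1}^j(1+\lambda wq^l)\ge\mathrm e^{\lambda(1+\delta)(1-q^j)}.
$$

Apply (15) at $\lambda$ and at $q\lambda$, and use $\mathrm e^{\eta\tau}\le3$. For $0<\lambda\le\theta_1$, we obtain

$$
\int_0^\tau\mathbb E_{1+\delta}\,\mathrm e^{-\lambda y_t}\,dt\le\frac{3\tau\,\mathrm e^{-\lambda(1+\delta)}}{1+\lambda w},\qquad
\int_0^\tau\mathbb E_{1+\delta}\,\mathrm e^{-q\lambda y_t}\,dt\le3\tau\,\mathrm e^{-\lambda(1+\delta)}. \tag{16}
$$

**Step 2: the last reset.** Fix a pair, and let $\tilde{\mathbb E}$ denote expectation when its update rate is multiplied by $1+\eta$. The Poisson likelihood ratio gives

$$
\mathbb E[\mathrm e^{\theta\Gamma_t}(1+\eta)^{N_i}]\le3\,\tilde{\mathbb E}\,\mathrm e^{\theta\Gamma_t}.
$$

Define

$$
\chi=\sup_{t\le\tau}\tilde{\mathbb E}\bigl[\mathrm e^{\theta R_t+\theta(1-qY_t)}\,\mathbb 1\{qY_t<1\}\bigr].
$$

This is finite, because each gain is at most $\alpha+\delta$. For every decreasing $f\ge0$ and $t\le\tau$,

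$$
\tilde{\mathbb E}[\mathrm e^{\theta R_t}f(Y_t)]\le\mathbb E_{v/\alpha}f(y_t)+2\mathrm e^{\theta\delta}\chi\int_0^\tau\mathbb E_{1+\delta}f(y_u)\,du. \tag{17}
$$

The first term covers paths with no reset. On the other paths, $Y$ evolves without resets from $1+\delta$ after its last reset. We drop the requirement that this reset be the last, and sum over all resets. By the Poisson compensation formula, resets weighted by the post-reset value of $\mathrm e^{\theta R}$ have mean intensity at most $2\mathrm e^{\theta\delta}\chi$. Finally, raising the update rate to $1+\eta$ can only decrease the process without resets. This proves (17).

**Step 3: closing the estimate.** Take $f(y)=\mathrm e^{\theta_1(1-qy)}$, which dominates $\mathrm e^{\theta(1-qy)}\mathbb 1\{qy<1\}$. From (14), (16), (17) and $\theta_1-\theta=\delta\theta$,

$$
\chi\le\mathrm e^{\theta_1-\psi(q\sigma_m)}+6\tau\,\mathrm e^{-\delta^2\theta}\chi.
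$$

The last coefficient is at most $1/2$ for large $m$. Since $\psi(\sigma)=\log(1+\sigma)+\psi(q\sigma)$, it follows that

$$
\chi\le2(1+\sigma_m)\,\mathrm e^{\theta_1-\psi(\sigma_m)}.
$$

Next take $f(y)=\mathrm e^{\theta(1-y)}$. The same three inequalities give

$$
\tilde{\mathbb E}\,\mathrm e^{\theta\Gamma_t}\le\mathrm e^{\theta-\psi(\theta w)}+\frac{6\tau\chi}{1+\theta w}\le\mathrm e^{\theta-\psi(\theta w)}+14\tau\,\mathrm e^{\theta_1-\psi(\sigma_m)}.
$$

We have $\theta\le\theta_1\le(1-2\delta)\mu_m$. Since $\sigma\psi'(\sigma)$ is increasing, (9) gives

$$
\psi(\sigma_m)\ge\psi(\theta w)\ge\psi(\sigma_m)-\mu_m\log(1+\delta)\ge\log m+(1-\delta)\mu_m.
$$

Thus $W\le45\tau\,\mathrm e^{-\delta\mu_m}/m$. This is at most $1/(2\tau m)$ for large $m$. ∎

### C.2 A bound independent of the number of states

**Lemma 11.** *Suppose that $|\mathcal B(s)|\le m$ for all $s$. For large $m$ and all $t\ge0$,*

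$$
F(t):=\max_i\mathbb E\,\mathrm e^{\theta z_t(i)}\le\exp\bigl(\theta\,[(1+\delta)vt+v/\alpha]\bigr).
$$

*Proof.* Consider one block, relabeled $[0,\tau]$. Its initial depth $z_0$ is independent of its data. It suffices to prove

$$
F(t)\le\mathrm e^{\theta(vt+v/\alpha)}F(0)\qquad(t\le\tau), \tag{18}
$$

since iteration over the blocks, with $1/(\alpha\tau)=\delta$, then gives the lemma.

**Step 1: a backward path.** Put $U_t(i)=z_t(i)-vt+Y_t(i)-1$. This is constant between updates of $i$. At an update with next state $s'$ and gain $g$, (5) gives

$$
U_t(i)=g+qU_{t-}(i)+\alpha\max_{a\in\mathcal B(s')}\bigl\{U_{t-}(s',a)-(Y_{t-}(s',a)-1)\bigr\}.
$$

Bound the convex combination by its larger term, and follow the maximizing terms backward from $(i,t)$. The resulting path collects $g$ at every update it meets. It pays $Y-1\ge0$ at every entry into a pair, including its start.

Let $i_0=i,i_1,\dots,i_K$ be the distinct pairs it visits. Let $t_l$ be the time at which the backward path first enters $i_l$. The path meets each update at most once, so its gains at $i_l$ total at most $R_{t_l}(i_l)$. Discarding the payments for repeated entries gives

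$$
z_t(i)\le vt+\frac v\alpha+\max_{l\le K}z_0(i_l)+\sum_{l=0}^K\Gamma_{t_l}(i_l). \tag{19}
$$

**Step 2: encoding the visited pairs.** Each $i_l$ with $l\ge1$ is first entered through an update of a previously visited pair. Different pairs use different updates.

Start a list with all updates of $i_0$ in the block, in chronological order, and read it from left to right. Whenever the update being read is the one through which some $i_l$ was first entered, record its position and the index of the chosen action. Then append all updates of $i_l$ to the list. This procedure reaches every $i_l$. It produces a *code* made of positions $1\le n_1<\dots<n_K$ and $K$ action indices in $\{1,\dots,m\}$.

Conversely, any fixed code can be decoded by revealing the data of one pair at a time. Call the code *valid* if every step is possible and the decoded pairs are distinct. Each new pair and its entry time are determined by the data already revealed, and its own data are independent of these. Validity also implies $n_K\le\sum_lN_{i_l}$. Successive conditioning therefore gives

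$$
\mathbb E\Bigl[\mathbb 1_{\rm valid}\prod_{l=0}^K\mathrm e^{\theta\Gamma_{t_l}(i_l)}\Bigr]\le(1+\eta)^{-n_K}W^{K+1},
$$

where $n_0=0$.

**Step 3: summing over codes.** Summing over the gaps between positions gives

$$
\sum_{1\le n_1<\dots<n_K}(1+\eta)^{-n_K}=\eta^{-K}.
$$

By independence, the maximum in (19) contributes a factor at most $(K+1)F(0)$. Hence

$$
\mathbb E\,\mathrm e^{\theta z_t(i)}\le\mathrm e^{\theta(vt+v/\alpha)}F(0)\sum_{K\ge0}(K+1)\,W\Bigl(\frac{mW}\eta\Bigr)^K.
$$

By Lemma 10, the sum is at most $4W\le1$. This proves (18). ∎

### C.3 Proof of Theorem 4

Let $\underline z_k=\min_iz_k(i)$, which is nondecreasing in $k$. By Lemma 2,

$$
\|e_k^-\|_\infty\ge c\gamma^{\underline z_k}-\Delta/(1-\gamma).
$$

By Markov's inequality, it suffices to find $\vartheta\ge1/2$ such that

$$
\mathbb E\,\mathrm e^{\vartheta\underline z_k}\le2\exp\bigl(\vartheta G(\alpha d_{\max}k+1)\bigr). \tag{20}
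$$

*Part 1.* Take $\vartheta=\beta/\alpha\ge\sqrt{\log2}$, and put $F_k=\max_i\mathbb E\,\mathrm e^{\vartheta z_k(i)}$. Condition on the next sample, which is independent of $z_k$. By Hölder's inequality, the exponential moment of the updated entry is at most

$$
\mathrm e^{\alpha\vartheta}F_k^{\,q}(mF_k)^\alpha=\mathrm e^{\beta+\beta^2}F_k.
$$

Thus $F_{k+1}\le(1+d_{\max}\beta\bar G_m)F_k\le\mathrm e^{\vartheta\bar G_m\alpha d_{\max}}F_k$, which gives (20).

*Part 2.* If $\beta<\delta$, then $\bar G_m\le(1+\varepsilon)G_m$ by Lemma 1, and part 1 applies. In the main regime, take $\vartheta=\theta$ and $t=kd_{\max}$. By (11) and monotonicity of $\underline z_k$,

$$
\mathbb E\,\mathrm e^{\theta\underline z_k}\le2F(t).
$$

Finally,

$$
(1+\delta)v/\alpha\le(1+\delta)(1+2\delta)(1+4\delta)G_m\le(1+\varepsilon)G_m,
$$

so Lemma 11 gives (20). ∎
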